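# Neural ODEs at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor and one derivative, the least cost at which a Neural ODE with one augmented dimension represents a given smooth invertible map. This cost is the logarithm of the size of the map and its inverse, and further augmentation cannot lower its order. The same bound holds without augmentation in dimension at least four, whereas in dimensions one and two unaugmented flows can be exponentially more expensive.

## 1 Introduction

A Neural ODE (NODE) computes features by moving its input along a learned vector field (Chen et al., 2018). Dupont, Doucet and Teh (2019) observed that, because trajectories cannot cross, these flows can become contorted and slow to solve. Their Augmented Neural ODEs (ANODEs) append zero coordinates to the input. They hypothesized that the extra room gives smoother vector fields and simpler flows, supported this by experiments, and asked for a theory of augmentation. A basic question for such a theory is how expensive a flow must be in order to produce given features, and how this depends on the number of added coordinates. Short of doubling the dimension, the general upper bounds we know of are polynomial in the size $M$ of the derivatives of the feature map and its inverse. The general lower bound is only $\log M$.

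We close this exponential gap in every case except that of unaugmented flows in dimension three. With a single augmented dimension, every smooth invertible feature map is represented exactly at cost $O(\log M)$, even when the cost charges for many derivatives of the vector field. In dimension at least four the same holds with no augmentation, and in dimensions one and two it fails. As a consequence, we characterize the cost of classification. In dimension at least four, any saving from augmentation beyond a constant factor comes from access to better conditioned features, and this saving can exceed every computable function of the resolution of the data.

## 2 Neural ODEs and their cost

**ODE flows.** Let $Q_n=[-1,1]^n$. A *control* on $\mathbb R^n$ is a smooth time-dependent vector field $f_t$, $0\le t\le1$, supported in $2Q_n$. Its flow is defined by
$$\frac{d}{dt}\phi_t(x)=f_t(\phi_t(x)),\qquad \phi_0(x)=x.$$

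**Cost.** Fix an integer $r\ge1$ and write $\|f\|_{C^r}=\max_{k\le r}\sup_x\|D^kf(x)\|$, using Euclidean operator norms. The *cost* of a control is
$$\int_0^1\|f_t\|_{C^r}\,dt .$$
Reparameterizing time leaves it unchanged, so it is the time needed by a vector field of unit norm. Running controls one after another adds their costs, and running a control backwards inverts its flow.

**Cost and function evaluations.** Call $x\mapsto x+v(x)$ a *stable step* if $v$ is supported in $2Q_n$ and $\|v\|_{C^r}\le1/2$. This is an invertible residual block in the sense of Behrmann et al. (2019). It is also the flow of the control $v\circ(\mathrm{id}+tv)^{-1}$, which has bounded cost and straight trajectories, so Euler's method solves it exactly with one evaluation. Conversely, cutting a control into pieces of small cost writes its flow as a composition of stable steps. Up to constants, minimizing cost is therefore the same as minimizing the number of stable steps.

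**Feature maps.** A *feature map* is a smooth embedding $g:Q_d\to Q_d$ with $\det Dg>0$. Requiring values in $Q_d$ is a normalization that a final linear layer can undo. We measure the size of $g$ by
$$M_r(g)=\max\{2,\ \|g\|_{C^r},\ \mathrm{Lip}(g^{-1})\}.$$
Let $\Lambda_{r,p}(g)$ be the infimum of the costs of controls on $\mathbb R^{d+p}$ with
$$\phi_1(x,0)=(g(x),0)\qquad\text{for all }x\in Q_d .$$
The case $p=0$ is a NODE, and $p\ge1$ is an ANODE. Gronwall's lemma gives a lower bound that no augmentation can beat.

**Proposition 1.** *For all $p\ge0$, $\ \log M_r(g)\le C\,(1+\Lambda_{r,p}(g))$, where $C$ depends only on $d$ and $r$.*

All proofs are in the appendix.

## 3 Two simple examples in 1d and 2d

Unaugmented flows can be far more expensive than Proposition 1 suggests. The arguments in this section are known: the first follows Li, Lin and Shen (2023), and the second is in the spirit of Freedman and He (1988).

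On $Q_1$, let $g_k(x)=x+\sin(\pi kx)/(2\pi k)$ for an integer $k\ge1$.

**Proposition 2.** *For $r\ge2$, we have $M_{r+1}(g_k)=O(k^r)$ and $\Lambda_{r,0}(g_k)\ge k/2$.*

On $Q_2\subset\mathbb C$, let $h_k(z)=e^{2\pi ik\beta(|z|)}z$. Here $\beta$ is a fixed smooth function equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$.

**Proposition 3.** *For $r\ge1$, we have $M_{r+1}(h_k)=O(k^{r+1})$ and $\Lambda_{r,0}(h_k)\ge\pi k$.*

Both bounds reflect the fact that trajectories cannot cross. On a line, points keep their order, so a smooth field creates only boundedly many oscillations per unit time. In the plane, two points that have to circle each other $k$ times must make the turns one after another.

## 4 Flows of logarithmic cost

Our main result is that one more coordinate removes these obstructions and all others, and that in dimension at least four there are none to remove.

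**Theorem 1.** *Let $r\ge1$, and suppose that $p\ge1$ or $d\ge4$. There is a constant $C$, depending only on $d$ and $r$, such that every feature map $g$ satisfies*
$$C^{-1}\log M_r(g)\ \le\ 1+\Lambda_{r,p}(g)\ \le\ C\log M_{r+1}(g).$$

The proof starts from the shear $(x,y)\mapsto(x+\varphi(y),y)$. We can contract $x$ by a factor $\eta$, apply the tiny shear $\eta\varphi$, and expand again. This costs $O(\log(1/\eta))$, so a shear is cheap however detailed $\varphi$ is, provided its derivatives are polynomial in $M$. In dimension at least three, we extend this to every map that changes a single coordinate.

It remains to write $g$ as a bounded number of such maps while keeping all derivatives polynomial. We shrink the input cube to a point along thin parallel tubes, which come in boundedly many disjoint families. The images of these tubes under $g$ may be long and tangled. However, once they are thin enough, a projection embeds their core curves in a hyperplane, and two shears straighten a whole family at once. This is where the augmented coordinate, or the fourth dimension, is used. The tubes may still be twisted many times about their cores. The belt trick removes all the twists in a bounded number of moves.

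### 4.1 Consequences

**How much augmentation helps.** One augmented dimension lowers the cost of both examples in Section 3 from at least a multiple of $k$ to $O(\log k)$. Further dimensions save at most a constant factor and one derivative. For every $g$ and every $p$,
$$\Lambda_{r,1}(g)\le C\,(1+\Lambda_{r+1,p}(g)),$$
and for $d\ge4$ the same bound holds for $\Lambda_{r,0}(g)$.

In the next three statements, the state dimension is $n=d$ if $d\ge4$ and $n=d+1$ otherwise.

**Number of function evaluations.** Every feature map is exactly a composition of $O(\log M_{r+1}(g))$ stable steps. At least a constant multiple of $\log M_r(g)$ steps are needed, up to an additive constant.

**Size of the weights.** Take $r>n/2+2$. A field supported in $2Q_n$ then satisfies $\int(1+|\omega|)^2|\hat f(\omega)|\,d\omega\le C\|f\|_{C^r}$. On $3Q_n$, such a field is a uniform limit of two-layer ReLU networks whose path norm $\sum_i|a_i|(|w_i|+|b_i|)$ is at most a constant times this integral (Klusowski and Barron, 2018). By Gronwall's lemma, ReLU Neural ODEs therefore approximate $g$ to any accuracy with time-integrated path norm $O(\log M_{r+1}(g))$. The bound does not depend on the accuracy.

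**Long time horizons.** Let $\psi_t$ be the flow of a fixed smooth field supported in $Q_d$, and let $L_T=\max_{|t|\le T}\sup\|D\psi_t\|$. The variational equations bound $M_{r+1}(\psi_T)$ by a polynomial in $T$ and $L_T$. For $T\ge2$, the map $\psi_T$ is therefore reproduced at cost $O(\log T+\log L_T)$. A system whose sensitivity grows polynomially can be advanced by time $T$ in time $O(\log T)$.

## 5 The cost of classification

In classification the features are not prescribed. Let $A,B\subset Q_d$ be disjoint nonempty compact sets. A map has *margin* $\mu>0$ if its last coordinate is at most $-\mu$ on $A$ and at least $\mu$ on $B$. Let $\Lambda_{r,p}(A,B)$ be the infimum of the costs of controls for which $x\mapsto\phi_1(x,0)$ has margin $1/2$. Define
$$D(A,B)=\inf\{M_2(g)/\mu:\ g\text{ is a feature map with margin }\mu\}.$$
Both quantities may be infinite. We write $\asymp$ for equality up to factors depending only on $d$ and $r$.

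**Corollary 1.** *For $d\ge4$ and every $r\ge2$,*
$$1+\Lambda_{r,0}(A,B)\asymp\log D(A,B).$$
*For all $d$ and $r$, and every $p\ge1$,*
$$1+\Lambda_{r,p}(A,B)\asymp\log\big(2+1/\mathrm{dist}(A,B)\big).$$

An unaugmented classifier pays for the best conditioned invertible map that separates the classes. An augmented one pays only for the distance between them. The gap can be enormous even when both models solve the task.

**Proposition 4.** *Let $d\ge4$. Consider pairs $A,B$ that are unions of closed cubes of the grid of mesh $1/k$ and satisfy $\Lambda_{1,0}(A,B)<\infty$. No computable function of $k$ bounds $\Lambda_{1,0}(A,B)$ on these pairs, whereas $\Lambda_{r,1}(A,B)=O(\log k)$.*

The idea, which goes back to Nabutovsky (1995), is that a computable bound on the complexity of a deformation would decide an undecidable problem.

### 5.1 Relation to other work

**Near-identity layers.** Bartlett, Evans and Long (2018) factor a smooth bi-Lipschitz map into near-identity maps by following the path $g(tx)/t$, where $g(0)=0$. The Lipschitz cost of this path has a polynomial bound in $M_2(g)$. Their argument applies in the plane, where Proposition 3 rules out a logarithmic bound. Theorem 1 improves the dependence on $M$ exponentially and also controls higher derivatives, but its constant depends on the dimension.

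**Rates of approximation by flows.** Li, Lin and Shen (2023) relate the time needed in one dimension to the total variation of $\log g'$. Cheng, Li, Lin and Shen (2026) study the minimal time as a distance between diffeomorphisms. Theorem 1 estimates a distance of this kind from both sides. Guo (2026) counts the solver calls needed to follow a prescribed path, whereas we prescribe only the endpoint. In geometry, Shnirelman (1985) and Bauer and Maor (2021) study diameters of diffeomorphism groups in related metrics.

**Augmented models.** Zhang et al. (2020) show that doubling the dimension lets a Neural ODE represent invertible maps. For $p\ge d$ the logarithmic bound is easy, since one can copy $g(x)$ into the spare coordinates and erase $x$. This is unavailable when $d$ is large and $p$ is $0$ or $1$. The dimension needed to approximate non-invertible maps is a separate, topological question (Hwang, 2023; Chu and Weinkove, 2026).

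**Borrowed tools.** The proof adapts several known devices:

- the factorization of near-identity maps into single-coordinate maps (Teshima et al., 2020);
- coverings by shifted grids (Ostrand, 1965);
- extension of embeddings by shrinking (Palais, 1960);
- homotopies of bounded width (Calder and Siegel, 1980);
- displacement of supports (Burago, Ivanov and Polterovich, 2008);
- matching Taylor expansions by shears (Andersén and Lempert, 1992; Forstnerič, 1999).

Amplifying a map by conjugation is the usual source of distortion in groups; see Calegari and Freedman (2006).

## 6 Scope and Future Work

Our results concern the existence of cheap flows. They do not show that training finds them, and they do not make the network that computes the vector field narrow. The constants grow with $d$ and $r$, so they leave room for sizeable constant-factor gains from augmentation on images. Two questions remain.

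**Dimension three.** We have not settled the case $d=3$, $p=0$. The only step that fails is the choice of a projection that embeds a curve, since a space curve may have crossings in every projection.

**The extra derivative.** The upper bound uses $M_{r+1}$ and the lower bound uses $M_r$. The difference disappears for classification, but we do not know whether it can be removed for exact representation.

## 7 Conclusion

With one augmented dimension, or with none when $d\ge4$, the cost of a smooth invertible map is logarithmic in the size of the map and its inverse. In dimensions one and two, augmentation can give an exponentially shorter path to the same features. In dimension at least four, short paths already exist, and the large gains from augmentation come from a better choice of features.

---

## A Proofs

Products of maps denote compositions. We write $Q=Q_n$ when the dimension is clear.

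### A.1 Moderate families

To keep track of polynomial bounds, we let every object depend on a suppressed index, to which a number $M\ge2$ is attached. In the proof of Theorem 1, the index is the feature map $g$ and $M=M_{r+1}(g)$. The words *fixed* and *bounded* mean independent of the index and bounded independently of the index. The letter $C$ denotes fixed constants.

- A number is *moderate* if its absolute value is at most $M^C$. A *scale* is a number $\delta\in(0,1]$ with $1/\delta$ moderate.
- A set is *moderate* if it lies in a ball of moderate radius about the origin.
- A smooth map is *moderate* if its derivatives of each order $k\ge0$ are moderate on each moderate subset of its domain. The exponent may depend on $k$ and on the subset.
- A *moderate embedding* is a moderate injection whose inverse has a moderate Lipschitz constant.
- A *moderate diffeomorphism* is an orientation-preserving diffeomorphism of $\mathbb R^n$ that is moderate together with its inverse.

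By the chain rule, compositions of boundedly many moderate maps are moderate. The inverse of a moderate map is moderate once its values and first derivatives are. When a construction is applied at many points or cubes, its bounds are uniform, because the point or cube can be made part of the index.

Mollifying an indicator function at a scale gives a moderate cutoff. The auxiliary diffeomorphisms of $\mathbb R$ used below are obtained by mollifying increasing piecewise linear functions, with an even kernel, at a small scale.

### A.2 Grids

For a scale $\varepsilon$, consider the $m+1$ cubical grids in $\mathbb R^m$ with vertices
$$\varepsilon\Big(\mathbb Z^m+\tfrac a{m+1}(1,\dots,1)\Big),\qquad a=0,\dots,m.$$
We call $a$ the *colour* of the cubes of that grid. Each coordinate of a point is closer than $\varepsilon/(2m+2)$ to a wall for at most one colour. Every point therefore lies at least this deep inside some cube.

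Rescaling a fixed periodic partition of unity gives functions $\beta_q\ge0$, one for each cube $q$, with $\sum_q\beta_q=1$ and $\|D^k\beta_q\|\le C_k\varepsilon^{-k}$. Each $\beta_q$ is supported in $q$, at distance at least $\varepsilon/(4m+4)$ from its boundary.

For one colour and a scale $\delta$, a *squeeze of ratio $\delta$* applies a moderate diffeomorphism of $\mathbb R$ to each coordinate. It preserves every cube $q$ of that colour, and acts on $\operatorname{supp}\beta_q$ as the homothety of ratio $\delta$ about the centre of $q$. It moves each coordinate by at most $\varepsilon$.

### A.3 Proof of Proposition 1

Put $a(t)=\int_0^t\|f_s\|_{C^r}ds$. By Gronwall's lemma, $\phi_t$ and $\phi_t^{-1}$ are $e^{a(t)}$-Lipschitz. For $2\le k\le r$, the time derivative of $D^k\phi_t$ equals $Df_t\,D^k\phi_t$ plus boundedly many terms
$$D^jf_t\,(D^{k_1}\phi_t,\dots,D^{k_j}\phi_t),\qquad j\ge2,\quad k_1+\dots+k_j=k.$$
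Induction and Gronwall's lemma give $\|D^k\phi_t\|\le C_ke^{ka(t)}$, with constants independent of the dimension. Restricting to $Q_d\times\{0\}$ gives $M_r(g)\le Ce^{ra(1)}$. ∎

## B Proofs for the 1d and 2d examples

The bounds on $M_{r+1}$ follow by differentiation.

*Proof of Proposition 2.* If $\phi_1=g_k$ on $Q_1$, then $\log g_k'(x)=\int_0^1f_t'(\phi_t(x))\,dt$. Since $\phi_t$ is monotone, the total variation of $f_t'\circ\phi_t$ is at most $\int|f_t''|\le4\|f_t\|_{C^2}$. The total variation of $\log g_k'$ is $2k\log3$. Hence the cost is at least $k/2$. ∎

*Proof of Proposition 3.* Suppose $\phi_1=h_k$ on $Q_2$. For $0<\rho\le1$, let $W(\rho)$ be the net angle through which $\phi_t(\rho)-\phi_t(0)$ turns for $0\le t\le1$. The angular speed is at most $\mathrm{Lip}(f_t)$, so $|W(\rho)|$ is at most the cost. The function $W$ is continuous and congruent to $2\pi k\beta$ modulo $2\pi$. Thus $W(\frac14)-W(\frac12)=2\pi k$, and the cost is at least $\pi k$. ∎

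## C Proof that moderate maps factor with polynomial bounds

A *coordinate map* is a moderate diffeomorphism that changes only one coordinate. A *shear* is a coordinate map that adds to one coordinate a function of the others. Let $\mathcal E$ be the group of products of boundedly many coordinate maps with moderate support.

A map is *simple on $K$* if it agrees on $K$ with an element of $\mathcal E$. It is *simple near $K$* if it is simple on the $\delta$-neighbourhood of $K$ for some scale $\delta$. It is *simple* if it is simple on every moderate set. We use two rules throughout.

**(R1)** If $g$ is simple on $K$ and $h$ is simple on $g(K)$, then $hg$ is simple on $K$, and $g^{-1}$ is simple on $g(K)$.

**(R2)** If $\tau\in\mathcal E$ and $g$ is simple on $\operatorname{supp}\tau$, then $g\tau g^{-1}\in\mathcal E$.

Rule (R2) holds because $g\tau g^{-1}$ depends only on the restriction of $g$ to $\operatorname{supp}\tau$. If $g$ is only defined near this support, the conjugate is extended by the identity.

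### C.1 Basic simple maps

**Lemma 1.**

*(a) Coordinate maps are simple. In particular, so are shears and squeezes.*

*(b) Let $s(t,y)=(t,s_t(y))$ be moderate, with $\|Ds_t-I\|\le1/2$; the block $t$ may be empty. Then $s$ is simple. If its support is moderate, then $s\in\mathcal E$.*

*(c) Affine moderate diffeomorphisms are simple.*

*(d) Let $g$ be moderate on a scale neighbourhood of a moderate set $Z$. If $g(z)=z$ and $Dg(z)=I$ on $Z$, then $g$ is simple near $Z$.*

*(e) A fixed orientation-preserving smooth embedding of a closed $n$-dimensional box is simple on the box.*

By (c) and (d), a moderate embedding with positive Jacobian is simple near the centre of any moderate ball of scale radius in its domain.

*Proof.* *Part (a).* Write the map as $(x,y)\mapsto(\zeta(x,y),y)$, and let $L\ge1$ be moderate. Let $L'$ be a moderate bound for $|\zeta|$ on $(L+1)Q$. Choose a moderate diffeomorphism $\ell$ of $\mathbb R$, with moderate support, such that $\pm\ell(x)\ge L'$ for $\pm x\ge L$. Let $\chi$ be an even cutoff that decreases from $1$ to $0$ on $[L,L+1]$.

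For $y\in(L+1)Q_{n-1}$, the function $\tilde\zeta=\chi\zeta+(1-\chi)\ell$ satisfies
$$\partial_x\tilde\zeta\ \ge\ \chi\,\partial_x\zeta+(1-\chi)\ell',$$
because $\chi'(\zeta-\ell)\ge0$. Now use $\omega(y)\tilde\zeta+(1-\omega(y))x$, where the cutoff $\omega$ equals $1$ on $LQ_{n-1}$ and is supported in $(L+1)Q_{n-1}$. This gives a coordinate map with moderate support that agrees with the original on $LQ$.

*Part (b).* Let $s^{(j)}$ replace the first $j$ coordinates of $y$ by those of $s_t(y)$. On each fibre it differs from the identity by a $\frac12$-Lipschitz map, so it is a moderate diffeomorphism. Each $s^{(j)}(s^{(j-1)})^{-1}$ is a coordinate map, and their product is $s$. They have moderate support if $s$ does.

*Part (c).* Translations and positive diagonal maps are covered by (a). Every rotation is the seventh power of a rotation within distance $\pi/7<1/2$ of $I$. Apply (b) and the singular value decomposition.

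*Part (d).* Within distance $2\delta$ of $Z$, Taylor's theorem gives $|g(x)-x|\le M^C\delta^2$ and $\|Dg-I\|\le M^C\delta$. Take a cutoff $\chi$ supported there, equal to $1$ within distance $\delta$, with $|\nabla\chi|\le C/\delta$. For a small scale $\delta$, part (b) applies to $\mathrm{id}+\chi\cdot(g-\mathrm{id})$.

*Part (e).* By the disc theorem (Palais, 1960), the embedding is the restriction of the endpoint of a compactly supported isotopy starting at the identity. Subdivide this fixed isotopy and apply (b). ∎

### C.2 Conjugating maps of small displacement

In the next lemma, the threshold $\varepsilon$ does not depend on the derivatives of $\kappa$. This will let us squeeze by any scale after a grid has been chosen.

**Lemma 2.** *Let $g$ be a moderate diffeomorphism and $K$ a moderate set. There is a scale $\varepsilon$ with the following property. If $\sigma$ applies to one coordinate a moderate diffeomorphism $\kappa$ of $\mathbb R$ with $\sup|\kappa-\mathrm{id}|\le\varepsilon$, then $g\sigma g^{-1}$ is simple on $g(K)$.*

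*Proof.* We have $\kappa=\kappa_-^{-1}\kappa_+$, where $\kappa_\pm=(\mathrm{id}+\kappa^{\pm1})/2$. Both $\kappa_\pm$ have displacement at most $\varepsilon$ and derivative at least $1/2$. After replacing $K$ by its unit neighbourhood, we may therefore assume that $\kappa'\ge1/2$.

By Lemma 1(c,d), there is a scale $\rho$ such that $g^{-1}$ is simple, with uniform bounds, on each grid cube of mesh $\rho$ that meets $g(K)$. For a set $\mathcal S$ of such cubes, put
$$\sigma_{\mathcal S}=\mathrm{id}+\sum_{q\in\mathcal S}(\beta_q\circ g)\cdot(\sigma-\mathrm{id}).$$
This map changes one coordinate, and its derivative in that coordinate is at least $\frac12-\varepsilon M^C/\rho$. Here $C$ does not depend on $\kappa$. Choose $\varepsilon$ to make this at least $\frac14$. Then every $\sigma_{\mathcal S}$ lies in $\mathcal E$. When $\mathcal S$ contains all the cubes, $\sigma_{\mathcal S}=\sigma$ on $K$.

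Add the cubes to $\mathcal S$ one colour at a time. Adding a colour multiplies $\sigma_{\mathcal S}$ on the right by $\prod_q\tau_q$, where $q$ runs over that colour and
$$\tau_q=\sigma_{\mathcal S}^{-1}\sigma_{\mathcal S\cup\{q\}}\in\mathcal E$$
is supported in $g^{-1}(\operatorname{supp}\beta_q)$. By (R2), each $u_q=g\tau_qg^{-1}$ lies in $\mathcal E$, with uniform bounds. There are $n+1$ colours, so it suffices to prove that $\prod_qu_q\in\mathcal E$.

Write each $u_q$ as a product of coordinate maps with moderate support. By inserting identities, arrange that the $l$-th factor changes the same coordinate for every $q$. Let $\varsigma$ be a squeeze of ratio $\delta$ for this colour, and let $H_q$ be the corresponding homothety about the centre of $q$. Since $u_q$ is supported in $\operatorname{supp}\beta_q$,
$$\varsigma u_q\varsigma^{-1}=H_qu_qH_q^{-1}.$$
For a small scale $\delta$, conjugation by $H_q$ turns every factor of $u_q$ into a coordinate map supported in the interior of $q$. The $l$-th factors for different $q$ now have disjoint supports, so they merge into one coordinate map. Thus $\varsigma(\prod_qu_q)\varsigma^{-1}\in\mathcal E$, and (R2) finishes the proof. ∎

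### C.3 Removing twists

**Lemma 3.** *Let $n\ge3$, and let $R:\mathbb R\to SO(n)$ be moderate. Then $x\mapsto R(|x|)x$ is simple on the shell $1\le|x|\le2$.*

*Proof.* Let $c>0$ be a small fixed constant. The proof has two parts.

*Part (a). On $[0,4]$, the path $R$ is a pointwise product of boundedly many paths $\exp\xi(t)$, with $\xi$ moderate, skew-symmetric and $\|\xi\|\le c$.*

Fix a fine finite net in the compact group $\mathrm{Spin}(n)$, and join nearby points of the net by geodesics. This gives a fixed map $\iota:\Gamma\to\mathrm{Spin}(n)$ from a finite graph. Since $n\ge3$, the group is simply connected, so $\iota$ is homotopic to the constant map $1$. Cutting the homotopy into short steps gives $\iota=\prod_{l=1}^m\exp\zeta_l$, where the fixed continuous maps $\zeta_l:\Gamma\to\mathfrak{so}(n)$ have norm at most $c$.

Lift $R$ to $\mathrm{Spin}(n)$ and sample the lift at time steps of a small scale. This gives a path $\varpi$ in $\Gamma$, with moderate Lipschitz constant, such that $\iota\circ\varpi$ follows the lift to within a few times the mesh of the net. Let $\xi_l$ be a mollification of $\zeta_l\circ\varpi$ at a small scale. It is moderate and has norm at most $c$. By uniform continuity of the $\zeta_l$, the product $\prod_l\exp\xi_l$ is still close to $R$. If the net was fine enough, the remaining quotient is $\exp\xi_0$ with $\xi_0$ moderate and $\|\xi_0\|\le c$.

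*Part (b). Each factor $x\mapsto\exp(\xi(|x|))x$ is simple on the shell.*

Multiply $\xi$ by a fixed cutoff equal to $1$ on $[1,2]$ and supported in $(\frac12,3)$. On $S^{n-1}$, fix a smooth function $\chi$ that vanishes near the north pole and equals $1$ near the south pole. Let $a_t$ be the time-one flow of the field $u\mapsto\chi(u)\xi(t)u$, and put $b_t=a_t^{-1}\exp\xi(t)$. Both are fixed smooth functions of $\xi(t)$, so they are moderate. For small $c$, each is $C^1$-close to the identity and equals the identity on a fixed polar cap.

In coordinates given by the radius and a stereographic projection, the maps $tu\mapsto t\,a_t(u)$ and $tu\mapsto t\,b_t(u)$ are therefore supported inside a fixed box and satisfy Lemma 1(b). We choose these two fixed charts to preserve orientation. By Lemma 1(e) and (R2), both maps lie in $\mathcal E$.

All the factors preserve $|x|$, so their composition is $R(|x|)x$ on the shell. ∎

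### C.4 Straightening many segments at once

**Lemma 4.** *Let $n\ge3$, and let $g$ be a moderate diffeomorphism. Let $P\subset\mathbb R^{n-1}$ be a moderate set whose points are at least a scale apart, and put $Z_l=[-l,l]\times P$. Suppose that either $n\ge4$, or $\pi g$ is a moderate embedding of $Z_4$ for some orthogonal projection $\pi$ onto a hyperplane. Then $g$ is simple near $Z_2$.*

*Proof.* By (R1), we may compose $g$ on either side with simple moderate diffeomorphisms. Write points as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$.

*Lining up.* The number of points $y_1,y_2,\dots$ of $P$ is moderate. A shear in $x$ translates the $i$-th segment by $10i$. Shears in the coordinates of $y$, depending only on $x$, then move every segment onto the $x$-axis. After an affine change of $x$, we may assume that the sets $Z_l$ lie in the interval $[\frac54,\frac74]$ of this axis. Put $\gamma(t)=g(t,0)$.

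*Choosing a projection.* Suppose $n\ge4$. The secant directions of $\gamma|_{[1,2]}$ are obtained by normalizing
$$(s,t)\longmapsto\int_0^1\gamma'(s+u(t-s))\,du .$$
This vector has length at least a scale, so the normalized map has a moderate Lipschitz constant $L$. The unit vectors within distance $\delta$ of a secant direction, of either sign, have measure at most $C(L/\delta)^2\delta^{n-1}$. For a small scale $\delta$, they do not cover $S^{n-1}$. Projection along a remaining direction is a moderate embedding of the curve.

In both cases we now have a projection $\pi$ as in the statement. After a rotation of the target, $\pi(x,y)=y$.

*Straightening.* There is a moderate function $\Phi$ on $\mathbb R^{n-1}$ with
$$\Phi(\pi\gamma(t))=t-\gamma_1(t)\qquad(t\in Z_3).$$
Indeed, consider a ball of small scale radius that meets $\pi\gamma(Z_3)$. Its preimage in $Z_4$ lies in one short interval. On that interval, some linear function of $\pi\gamma$ has derivative at least a scale, so $t$ is a moderate function of it. This defines $\Phi$ on the ball, and a partition of unity joins the local definitions.

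Compose $g$ with $(x,y)\mapsto(x+\Phi(y),y)$ and then with $(x,y)\mapsto(x,y-\pi\gamma(x))$. We may now assume that $g$ fixes $Z_3$ pointwise.

*Matching the derivative.* Gram–Schmidt gives $Dg(t,0)=R(t)U(t)$, with $R(t)\in SO(n)$ and $U(t)$ upper triangular with positive diagonal. The paths $R$, $U$ and $U^{-1}$ are moderate. Write $b(t)$ and $V(t)$ for the upper right and lower right blocks of $U(t)$. On $Z_3$,
$$R(t)e_1=e_1,\qquad U(t)=\begin{pmatrix}1&b(t)\\0&V(t)\end{pmatrix}.$$
Consider the maps
$$v(x,y)=(x+b(x)y,\ y),\qquad u(x,y)=(x,\ V(x)y),\qquad s(z)=R(|z|)z .$$
The map $v$ becomes a coordinate map when its displacement is cut off to bounded $x$ and to $|y|$ below a small scale. The map $u$ is triangular, so it is a product of $n-1$ coordinate maps. The map $s$ is covered by Lemma 3. All three are thus simple near $Z_2$, and they fix $Z_2$ pointwise.

Since $R'(t)e_1=0$ on $Z_2$, we have $Ds=R$ there. Hence $D(suv)=RU=Dg$ on $Z_2$. Lemma 1(d), applied to $(suv)^{-1}g$, completes the proof. ∎

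### C.5 From segments to the cube

**Proposition 5.** *Let $g$ be a moderate diffeomorphism of $\mathbb R^d$. For $d\ge4$, put $n=d$ and $G=g$. For $d\in\{2,3\}$, put $n=d+1$ and $G=g\times\mathrm{id}$. Then $G$ is simple near $Q_d\times\{0\}\subset\mathbb R^n$.*

*Proof.* We show by induction on $j\le d$ that $G$ is simple near $K_j=Q_j\times\{0\}$. The case $j=0$ follows from Lemma 1(c,d). Suppose that $G$ is simple on the $\eta$-neighbourhood of $K_{j-1}$, where $\eta$ is a scale. Write points as $(x',x_j,x'')$, with $x'\in\mathbb R^{j-1}$.

Let $\varepsilon\le\frac14$ be a scale given by Lemma 2 for $G$ and $3Q$. Take the grid cubes of mesh $\varepsilon$ in $\mathbb R^{j-1}$ that meet $\frac32Q_{j-1}$. Let $\omega(x'')$ be a cutoff supported in $\frac\varepsilon4Q_{n-j}$ and equal to $1$ on $\frac\varepsilon8Q_{n-j}$. Let $\theta$ be a moderate diffeomorphism of $\mathbb R$, supported in $[-2,2]$, that maps $[-\frac32,\frac32]$ into $[-\frac\eta2,\frac\eta2]$. For $a=0,\dots,j$, define
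$$T_a(x)=x+\omega(x'')\sum_{\text{colour}(q)<a}\beta_q(x')\,\big(\theta(x_j)-x_j\big)\,e_j .$$
On each line in direction $e_j$, this is a convex combination of $\theta$ and the identity, so $T_a\in\mathcal E$. The map $T=T_j$ sends a scale neighbourhood of $K_j$ into the $\eta$-neighbourhood of $K_{j-1}$. Since
$$G=(GTG^{-1})^{-1}\,G\,T,$$
it suffices to prove that $GTG^{-1}\in\mathcal E$.

The map $T$ is the product of the $j$ maps $\tau_a=T_a^{-1}T_{a+1}\in\mathcal E$. By (R2), we only need $G$ to be simple on the support of each $\tau_a$. This support lies in the disjoint union of tubes
$$S=\bigcup_{\text{colour}(q)=a}\operatorname{supp}\beta_q\times[-2,2]\times\operatorname{supp}\omega .$$
Let $Z$ be the union of their central segments. These are parallel and at least $\varepsilon$ apart. Lemma 4 shows that $G$ is simple near $Z$. When $n=3$, its hypothesis holds for the projection that forgets the augmented coordinate, because the segments lie in $\mathbb R^2\times\{0\}$.

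Let $\sigma$ be a squeeze in $x'$, together with a similar contraction of each coordinate of $x''$ supported in $[-\frac\varepsilon2,\frac\varepsilon2]$. Choose the ratio to be a scale so small that $G$ is simple on $\sigma(S)$. By Lemma 2, applied one coordinate at a time, $G\sigma G^{-1}$ is simple on $G(S)$. By (R1),
$$G=(G\sigma G^{-1})^{-1}\,G\,\sigma$$
is simple on $S$, as required. ∎

## D Proof that coordinate maps have logarithmic cost

A map $g$ is *cheap on $K$* if there are a moderate $\lambda\ge1$ with $K\cup g(K)\subset\lambda Q$ and a control of cost $O(\log M)$ such that
$$\phi_1(x/\lambda)=g(x)/\lambda\qquad(x\in K).$$
It is *cheap* if it is cheap on every moderate set.

Let $\Delta$ be a positive diagonal matrix with $\Delta^{\pm1}$ moderate. If $x$ and $\Delta x$ lie in $Q$, then so does $\Delta^tx$ for $0\le t\le1$. The field $(\log\Delta)x$, cut off outside $Q$, therefore shows that $\Delta$ is cheap.

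Applying this to homotheties shows that any moderate $\lambda\ge1$ with $K\cup g(K)\subset\lambda Q$ may be used in the definition. It follows that (R1) holds with "cheap" in place of "simple".

**Lemma 5.** *There is a fixed $c>0$ with the following property. If $\lambda\ge1$ is moderate and $\|e-\mathrm{id}\|_{C^r(2\lambda Q)}\le c\lambda^{-r}$, then $e$ is cheap on $\frac12\lambda Q$.*

*Proof.* Multiply $e(\lambda x)/\lambda-x$ by a fixed cutoff equal to $1$ on $Q$ and supported in $2Q$. For small $c$, the result is the displacement of a stable step, which has bounded cost. ∎

**Lemma 6.** *Shears are cheap.*

*Proof.* Consider $(x,y)\mapsto(x+\varphi(y),y)$ on $\frac12\lambda Q$. Rescaling $x$ by a scale $\eta$ maps this cube into itself, and conjugates the shear to $(x,y)\mapsto(x+\eta\varphi(y),y)$. For small $\eta$, Lemma 5 applies. ∎

**Lemma 7.** *Let $\kappa$ be a moderate diffeomorphism of $\mathbb R$.*

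*(a) For $n=2$, there is a cheap map sending $(x,0)$ to $(\kappa(x),0)$ for all $x$.*

*(b) For $n\ge3$, the map that applies $\kappa$ to one coordinate is cheap.*

*Proof.* *Part (a).* Apply the shear $(x,y)\mapsto(x,y+\kappa(x))$, then the shear $(x,y)\mapsto(x-\kappa^{-1}(y),y)$, and then the rotation $(x,y)\mapsto(y,-x)$. The rotation is a product of three linear shears. The composition
$$H(x,y)=\big(\kappa(x)+y,\ \kappa^{-1}(\kappa(x)+y)-x\big)$$
is cheap and has the required values at $y=0$.

*Part (b).* Call the first three coordinates $x,y,z$; the others are left unchanged. Conjugating $H$ by a rescaling of $y$ by a scale $\eta$ gives the cheap map
$$H_\eta(x,y)=\Big(\kappa(x)+\eta y,\ \ y\int_0^1(\kappa^{-1})'\big(\kappa(x)+u\eta y\big)\,du\Big).$$
On any moderate set, it differs in $C^r$ by at most $\eta M^C$ from the moderate diffeomorphism $H_0(x,y)=(\kappa(x),y/\kappa'(x))$, with $C$ independent of $\eta$. Lemma 5 applies to $H_\eta H_0^{-1}$ for small $\eta$. Hence $H_0$ is cheap.

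It remains to show that $N(x,y,z)=(x,\kappa'(x)y,z)$ is cheap, because $H_0N$ is the required map. Let $K$ be a moderate set. Since $N$ commutes with rescaling $z$, we may assume that $|z|\le\frac12$ on $K$. Choose $1\le T=O(\log M)$ with $|\log\kappa'(x)|\le T/2$ on $K$.

The map $F(x,y,z)=(x,e^{Tz}y,z)$ is the flow of the field $Tzy\,\partial_y$. Trajectories starting in $Q\cap\{|y|\le e^{-T}\}$ stay in $Q$, so $F$ is cheap on that set. It commutes with rescaling every coordinate other than $z$. Thus $F$ and $F^{-1}$ are cheap on all moderate subsets of $\{|z|\le1\}$.

Finally, let $S$ be the shear $z\mapsto z+T^{-1}\log\kappa'(x)$. Then
$$N=F^{-1}S^{-1}FS,$$
and points of $K$ stay in $\{|z|\le1\}$ throughout this composition. ∎

**Proposition 6.** *For $n\ge3$, every element of $\mathcal E$ is cheap.*

*Proof.* Let $s(x,y)=(s_y(x),y)$ be a coordinate map with moderate support, where $y\in\mathbb R^{n-1}$. We prove that $s$ is cheap on $LQ$ for any moderate $L\ge1$ with $\operatorname{supp}s\subset LQ$.

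Call a map a *letter* if it is a shear in $x$, or applies a moderate diffeomorphism of $\mathbb R$ to $x$. Letters preserve $y$, and they are cheap by Lemmas 6 and 7.

*Part (a). For each $y_0$ in a moderate set, there is a bounded product $w$ of letters such that $w-s$ and its $y$-derivatives of order at most $r$ vanish at $y=y_0$, for all $x$.*

Put $v=y-y_0$, and start with $w(x,y)=(s_{y_0}(x),y)$. Suppose that, for some $k\ge1$, the first component of $w^{-1}s$ is
$$x+\sum_{|\alpha|=k}b_\alpha(x)v^\alpha+O(|v|^{k+1}),$$
where each $b_\alpha$ is moderate and has moderate support. Choose a moderate $c_\alpha\ge1+2\sup|b_\alpha|$, and define
$$\psi_\alpha(x)=\int_0^x\frac{c_\alpha}{c_\alpha+b_\alpha(t)}\,dt .$$
This is a moderate diffeomorphism of $\mathbb R$. The map
$$E_\alpha:\ x\longmapsto\psi_\alpha^{-1}\big(\psi_\alpha(x)+c_\alpha v^\alpha\big)-c_\alpha v^\alpha\ =\ x+b_\alpha(x)v^\alpha+O(|v|^{2k})$$
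is a product of four letters. For $|v|\le1$ it is the identity outside a moderate interval. Replacing $w$ by $w\prod_{|\alpha|=k}E_\alpha$ therefore gives the same hypothesis for $k+1$. We stop after treating $k=r$. The sequence of letter types does not depend on $y_0$.

*Part (b). These products can be applied simultaneously on the cubes of one colour.*

Let $\varepsilon$ be a scale, and take a moderate family of cubes $q_1,q_2,\dots\subset\mathbb R^{n-1}$ of mesh $\varepsilon$ and of one colour. Let $w_i$ be the product from part (a) at the centre of $q_i$. We claim that, for any moderate interval $J$, one bounded product $h$ of letters equals $w_i$ on $J\times\operatorname{supp}\beta_{q_i}$ for every $i$.

It suffices to treat one position in the products, on a suitably enlarged interval. Shears on different cubes are joined by cutoffs in $y$. Suppose instead that the letters are diffeomorphisms $\psi_i$ of $\mathbb R$. By the cutoff in Lemma 1(a), we may assume that they are supported in a common moderate interval $[-L',L']\supset J$. Shear $x$ by $3L'i$ over $\operatorname{supp}\beta_{q_i}$. Apply the single moderate diffeomorphism of $\mathbb R$ that acts as the translate of $\psi_i$ on each interval $3L'i+[-L',L']$. Then shear back. This proves the claim.

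*Part (c). Filling the gaps between the cubes.*

Let $\tau$ be translation by $3L$ in $x$. It moves $LQ$ off the support of $s$, so
$$s=(s\tau^{-1}s^{-1})\,\tau\qquad\text{on }LQ .$$
For a scale $\varepsilon$ to be chosen, write $\tau^{-1}$ as the product of the $n$ shears
$$\tau_a(x,y)=\Big(x-3L\sum_{\text{colour}(q)=a}\beta_q(y),\ y\Big).$$
Starting from $\tau(LQ)$, the partial products of the maps $s\tau_as^{-1}$ stay in $4LQ$. It therefore suffices to show that each $s\tau_as^{-1}$ is cheap on $4LQ$. Put $\lambda=8L$.

Take $h$ from part (b) for the cubes of colour $a$ that meet $2\lambda Q_{n-1}$, with $J$ sufficiently large. The map $h\tau_ah^{-1}$ is cheap. We estimate the error
$$e=(h\tau_ah^{-1})(s\tau_as^{-1})^{-1}$$
on $2\lambda Q$. All these maps preserve $y$, so $e$ is the identity when $y$ lies outside the supports of the $\beta_{q_i}$.

Over $\operatorname{supp}\beta_{q_i}$, we may replace $h$ by $w_i$. Use the variables $(x,u)$, where $y=y_i+\varepsilon u$ and $y_i$ is the centre of $q_i$. In these variables, $s^{\pm1}$, $w_i^{\pm1}$ and $\tau_a^{\pm1}$ have derivatives up to order $r+1$ bounded by $M^C$, with $C$ independent of $\varepsilon$. By part (a) and Taylor's theorem, $w_i-s$ and $w_i^{-1}-s^{-1}$ have $C^r$ norm at most $\varepsilon^{r+1}M^C$. The chain rule gives the same form of bound for $e-\mathrm{id}$. Returning to the variable $y$ loses at most a factor $\varepsilon^{-r}$, so
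$$\|e-\mathrm{id}\|_{C^r(2\lambda Q)}\le\varepsilon M^C .$$
Neither $C$ nor $\lambda$ depends on $\varepsilon$. For a small scale $\varepsilon$, Lemma 5 applies. Since $s\tau_as^{-1}$ maps $4LQ$ into $7LQ$, we take $\lambda=14L$ in place of $8L$ throughout this estimate, which changes only $J$ and $C$. Then $e$ is cheap on the image of $4LQ$, and so
$$s\tau_as^{-1}=e^{-1}(h\tau_ah^{-1})$$
is cheap on $4LQ$. ∎

## E Proof of Theorem 1

The lower bound is Proposition 1. For the upper bound, let the index range over all feature maps $g$, with $M=M_{r+1}(g)$.

*Smoothing.* Stein's extension theorem (1970, Chapter VI) extends $g$ smoothly to $\mathbb R^d$, with $C^{r+1}$ norm at most $CM$. Put $K=(1+\delta_0)Q_d$. On $K$, the maps $g(x)$ and $g(x/(1+\delta_0))$ differ by at most $CM\delta_0$ in $C^1$. For a small scale $\delta_0$, it follows that $g$ embeds $K$, with positive Jacobian and inverse Lipschitz constant at most $4M$.

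Let $\tilde g$ be a mollification of $g$ at a scale $\delta$. It is moderate, and $\|\tilde g-g\|_{C^r}\le CM\delta$. For small $\delta$, it is a moderate embedding of $K$ with positive Jacobian. Take a moderate cutoff $\chi$, equal to $1$ on $Q_d$ and supported in the interior of $K$. Define
$$e=\mathrm{id}+\big(\chi\cdot(\tilde g-g)\big)\circ g^{-1}$$
on $g(K)$, and $e=\mathrm{id}$ elsewhere. Then $eg=\tilde g$ on $Q_d$, and $\|e-\mathrm{id}\|_{C^r}\le M^C\delta$ with $C$ independent of $\delta$. For a small scale $\delta$, Lemma 5 makes $e$ and $e\times\mathrm{id}$ cheap on the unit cube. It therefore suffices to treat $\tilde g$.

*Extension to all of $\mathbb R^d$.* By Lemma 1(c,d), $\tilde g$ agrees with some $h\in\mathcal E$ on a ball of scale radius about $0$. Let $s$ be a moderate diffeomorphism, supported in the interior of $K$, that maps $Q_d$ into this ball. Such an $s$ is obtained by contracting one coordinate at a time. The map
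$$g_0=(\tilde g\,s^{-1}\tilde g^{-1})\,h\,s,$$
with the bracket extended by the identity, is a moderate diffeomorphism of $\mathbb R^d$. It equals $\tilde g$ on $Q_d$.

*The cost.* For $d\ge4$, Propositions 5 and 6 show that $g_0$ is cheap on $Q_d$. For $d\in\{2,3\}$, they show that $g_0\times\mathrm{id}$ is cheap on $Q_d\times\{0\}$ in $\mathbb R^{d+1}$. For $d=1$, this follows from Lemma 7(a).

Composing with $e^{-1}$ gives the same conclusions for $g$. Since $g(Q_d)\subset Q_d$, we may take $\lambda=1$ in the definition of cheapness. Thus $\Lambda_{r,0}(g)\le C\log M$ for $d\ge4$, and $\Lambda_{r,1}(g)\le C\log M$ for $d\le3$.

To add further coordinates $a$, give the field zero components in these directions and multiply it by a fixed cutoff in $|a|^2$. This increases the cost by a factor depending only on $r$. ∎

## F Proofs for classification

*Proof of Corollary 1.* Let $d\ge4$ and $r\ge2$. If a control of cost $\Lambda$ has margin $1/2$, then $\phi_1/2$ is a feature map with margin $1/4$. By Section A.3, its $M_2$ is at most $Ce^{2\Lambda}$. This gives the lower bound on the cost.

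Conversely, let $g$ have margin $\mu$, and put $M=M_2(g)/\mu$. Extend and mollify $g/2$ as in Appendix E. This gives a feature map with margin $\mu/4$ and with $M_{r+1}\le M^C$. Theorem 1 represents it at cost $O(\log M)$. The field $(x_d-x_d^3)e_d$, cut off outside $Q_d$, then raises the margin to $1/2$ in time $O(\log(2/\mu))$.

For $p\ge1$, put $M=2+1/\mathrm{dist}(A,B)$. There is a moderate function $\varphi$ with values in $[-1,1]$, equal to $-1$ on $A$ and to $1$ on $B$. By Lemma 6, adding $\varphi(x)$ to the last augmented coordinate costs $O(\log M)$. The lower bound follows from $e^{\Lambda}\,\mathrm{dist}(A,B)\ge1$. ∎

*Proof of Proposition 4.* The augmented bound follows from Corollary 1, since $\mathrm{dist}(A,B)\ge1/k$.

There is a finitely presented group $\Gamma$ with unsolvable word problem (Boone, 1959). Every finite 2-complex is homotopy equivalent to a 2-dimensional polyhedron in $\mathbb R^4$; this theorem of Stallings is proved in Dranishnikov and Repovš (1993). We can therefore fix a connected 2-dimensional polyhedron $X$ with $\pi_1(X)=\Gamma$, and a regular neighbourhood $W$ of it, in the interior of $Q_d\cap\{x_d\ge\frac12\}$. The complement of $W$ is connected, because $X$ has codimension at least two.

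Let $B_0$ be $\partial W$ with a small open disc removed. By van Kampen's theorem, $\Gamma$ is a free factor of $\pi_1(\mathbb R^d\setminus B_0)$. Fix a path in the interior of $Q_d$ that runs from $X$ through the hole to $\{x_d<-\frac12\}$. Let $B$ be the union of the grid cubes meeting $B_0$, for a grid so fine that $B$ lies in $\{x_d\ge\frac12\}$ and misses both $X$ and the path.

Given a word $w$, compute a smooth embedded loop $\gamma$ close to $X$ that represents it, with a bound on its length. Compute a refinement of the grid, of mesh $1/k$, so fine that the union $A$ of the cubes meeting $\gamma$ lies in a tubular neighbourhood of $\gamma$ that misses $B$.

If $w\ne1$, then $\gamma$ is not contractible in the complement of $B$.

If $w=1$, then $\gamma$ is homotopic in $\operatorname{int}Q_d\setminus B$ to a small circle in $\{x_d<-\frac12\}$. In dimension at least four, a generic homotopy of embedded loops is an isotopy. Shrinking the tubular neighbourhood and extending this isotopy gives $\Lambda_{1,0}(A,B)<\infty$.

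Suppose now that a computable function $F(k)$ strictly bounds all finite values of this cost. If $w=1$, take a separating flow $\phi_1$ of cost less than $F(k)$. Cone off $\phi_1(\gamma)$ to one of its points. This disc lies in $\{x_d\le-\frac12\}$, at distance at least $1$ from $\phi_1(B)$. Its preimage is a null-homotopy of $\gamma$ with Lipschitz constant at most $Ce^{2F(k)}\operatorname{length}(\gamma)$, which stays at distance at least $e^{-F(k)}$ from $B$.

Hence a polygonal approximation of $\gamma$ bounds a piecewise linear disc missing $B$, with a computably bounded number of vertices on a computable grid. A finite search for such a disc decides whether $w=1$. This contradicts the choice of $\Gamma$. ∎
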